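# Learning from Biased Data: An Elementary Proof of the Semi-Parametric Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the generalization bound of Bertail, Clémençon, Guyonvarch and Noiry (2021) for risk minimization from a biased sample, reweighted so as to match known moments of the target distribution. The original proof rests on two uniform deviation lemmas and on the Bousquet-Talagrand inequality. We give a short, complete proof that imports no result from empirical process theory. Its probabilistic part is one induction over the observations, in which a single convexity inequality centers an observation, removes its weight and introduces its random sign. This induction serves both stages of the algorithm. The assumptions are unchanged, all constants are explicit, and the bound obtained is slightly stronger: the first term is halved and the term of order $1/n$ disappears.

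## 1. Introduction

A predictive learning task is specified by a loss $\ell:\mathcal Z\times\Theta\to\mathbb R_+$ and a target distribution $P_T$ on $\mathcal Z$. One looks for a parameter $\theta$ with small *risk*
$$\mathcal R_{P_T}(\theta)=\mathbb E_{P_T}[\ell(Z,\theta)].$$
*Empirical Risk Minimization* (ERM) replaces this expectation by a sample average. When the sample comes from a different source distribution $P_S$, the average is biased. Weighting the observations by $w=dP_T/dP_S$ removes the bias, see *e.g.* (Cortes et al., 2010). For a known and bounded $w$, a bound in terms of Rademacher averages is given in Lemma 1 of (Vogel et al., 2020).

In (Bertail et al., 2021), $w$ is unknown and no target observation is available. The weights are fitted within a parametric class from finitely many moments of $P_T$, in the spirit of survey calibration (Deville and Särndal, 1992) and of the generalized method of moments (Hansen, 1982). The main theorem of that article shows that the resulting reweighted ERM (Rw-ERM) learns at the usual rate. Its proof uses one deviation lemma for the moments and another for the weighted losses. The first relies on the Bousquet-Talagrand inequality, a deep result, *cf.* Theorem 12.5 in (Boucheron et al., 2013). We know of no other published proof of the theorem.

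Here we prove the theorem from first principles. The idea is to follow the expected norm of a hybrid sum, whose first $k$ terms are weighted and centered, and whose remaining terms are unweighted and randomly signed. At $k=0$, this is a multiple of the Rademacher average in the statement. At $k=n$, it is the deviation to be controlled. By convexity it does not increase on average from one step to the next, and each step has bounded range. This yields the required tail bound directly.

The ingredients have precedents. The hybrid sum is a weighted i.i.d. version of the conditional Rademacher complexity used in online learning by (Rakhlin et al., 2012); see also (Rakhlin and Sridharan, 2015) for the link between online learning and tail bounds. Replacing one summand at a time is how contraction inequalities are proved in (Meir and Zhang, 2003) and (Maurer, 2016). The iteration of exponential moments goes back to (Hoeffding, 1963) and (Azuma, 1967). Our contribution is to reduce the whole theorem to one such induction and two short deterministic chains of inequalities.

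Section 2 recalls the assumptions. Section 3 states the results and compares the proofs, and Section 4 concludes. The Technical Proofs section contains the entire argument.

## 2. Theoretical Framework

The setting and the five assumptions are those of (Bertail et al., 2021). The observations $Z_1,\dots,Z_n$ are i.i.d. with law $P_S$ and empirical measure $P_n$. The variables $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the sample. We write $Qf=\int f\,dQ$, and $\|\cdot\|$ denotes the Euclidean norm.

As in the original article, estimators and suprema are taken to be measurable. For the suprema over $\Theta$, it suffices that every $\ell(\cdot,\theta)$ be a pointwise limit of a sequence from a fixed countable subclass. For those over $\mathcal A$, measurability follows from the Lipschitz condition below.

**Assumption 1.** (Domination) *$P_T\ll P_S$, with density $w$.*

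**Assumption 2.** (Parametric link function) *The density $w$ belongs to a family of measurable functions $g_\alpha=g(\cdot,\alpha)$, $\alpha\in\mathcal A\subset\mathbb R^p$, such that for all $z,\alpha,\alpha'$,*
$$0\le g_\alpha(z)\le\|g\|_\infty<\infty,\qquad |g_\alpha(z)-g_{\alpha'}(z)|\le L\|\alpha-\alpha'\|.$$

**Auxiliary information.** The learner knows a $P_T$-integrable function $\mathbf m=(1,m_1,\dots,m_d)^T$ and its target mean $\mathbf M=P_T\mathbf m$. The *transfer criterion* and its empirical version are
$$\Psi_\infty(\alpha)=\|P_S(g_\alpha\mathbf m)-\mathbf M\|,\qquad \Psi_n(\alpha)=\|P_n(g_\alpha\mathbf m)-\mathbf M\|.$$

**Assumption 3.** (Uniqueness) *$\Psi_\infty$ has exactly one minimizer $\alpha_*$ in $\mathcal A$.*

Any parameter representing $w$ is a zero of $\Psi_\infty$. Hence $w=g_{\alpha_*}$ and $\Psi_\infty(\alpha_*)=0$.

The sizes of the two classes are measured by the Rademacher averages below, where $\ell_\theta=\ell(\cdot,\theta)$:
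$$E_n(\mathcal A)=\mathbb E_\sigma\sup_{\alpha\in\mathcal A}\Big\|\frac1n\sum_{i=1}^n\sigma_ig_\alpha(Z_i)\mathbf m(Z_i)\Big\|,\qquad E_n(\Theta)=\mathbb E_\sigma\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\sigma_i\ell_\theta(Z_i)\Big|.$$

**Assumption 4.** (Complexity) *For some $K_1,K_2>0$, all coordinates of $g_\alpha(z)\mathbf m(z)$ lie in $[-K_1,K_1]$, and $\mathbb E[E_n(\mathcal A)]\le K_2/\sqrt n$.*

**Assumption 5.** (Growth) *For some $\varepsilon,R,c>0$ and all $\alpha\in\mathcal A$:*

*(i) if $\|\alpha-\alpha_*\|>R$, then $\Psi_\infty(\alpha)>\varepsilon$;*

*(ii) if $\|\alpha-\alpha_*\|\le R$, then $\Psi_\infty(\alpha)\ge c\|\alpha-\alpha_*\|$.*

## 3. Semi-Parametric Reweighting

### 3.1. The Two-Stage Procedure

Rw-ERM first fits the weights and then minimizes the weighted empirical risk:
$$\hat\alpha\in\arg\min_{\alpha\in\mathcal A}\Psi_n(\alpha),\qquad \hat\theta\in\arg\min_{\theta\in\Theta}P_n(g_{\hat\alpha}\ell_\theta).$$
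Both stages use the same sample.

### 3.2. Main Results

For $\delta\in(0,1)$, set
$$C(\delta)=2K_2+K_1\sqrt{2(d+1)\ln(1/\delta)},\qquad n_{\delta,\varepsilon}=\frac{4C(\delta/2)^2}{\varepsilon^2}.$$
As the original statements require, $C(\delta)$ depends only on $\delta$, $K_1$, $K_2$ and $d$. We first recover Proposition 1 of (Bertail et al., 2021).

**Proposition 1.** *Let Assumptions 1 to 5 hold and let $\delta\in(0,1)$. If $n\ge4C(\delta)^2/\varepsilon^2$, and in particular if $n\ge n_{\delta,\varepsilon}$, then with probability at least $1-\delta$,*
$$\|\hat\alpha-\alpha_*\|\le\frac{2C(\delta)}{c\sqrt n}.$$

The generalization bound reads as follows.

**Theorem 1.** *Let Assumptions 1 to 5 hold, with $\|\ell\|_\infty=\sup_{z,\theta}\ell(z,\theta)<\infty$. For all $\delta\in(0,1)$ and $n\ge n_{\delta,\varepsilon}$, with probability at least $1-\delta$,*
$$\mathcal R_{P_T}(\hat\theta)-\inf_{\theta\in\Theta}\mathcal R_{P_T}(\theta)\le 2L\|\ell\|_\infty\frac{C(\delta/2)}{c\sqrt n}+4\|g\|_\infty\mathbb E[E_n(\Theta)]+\|g\|_\infty\|\ell\|_\infty\sqrt{\frac{2\ln(2/\delta)}{n}}.\tag{1}$$

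This implies Theorem 1 of (Bertail et al., 2021). Indeed, their bound (12) is obtained from (1) by doubling the first term and adding $2\|g\|_\infty\|\ell\|_\infty\ln(2/\delta)/(3n)$.

**Remark 1.** (Comparison with existing proofs) We keep the two-stage plan of the original proof, with three changes.

- One lemma, proved in full below, replaces both deviation lemmas and the Bousquet-Talagrand inequality.
- The original localization of $\hat\alpha$ uses two arguments by contradiction and a restriction of the criteria to a line. It becomes the single chain (2), which is the usual comparison for minimum distance estimators.
- The risk is decomposed for a *difference* of two losses. The error in the weights is then paid once instead of twice, and the infimum over $\Theta$ need not be attained.

The inequality in Lemma 1 is not itself new. The standard route to it, *cf.* (Bartlett and Mendelson, 2002), combines three theorems about $n$ variables, each with its own proof: the bounded differences inequality (McDiarmid, 1989), symmetrization by a ghost sample, and the contraction principle (Ledoux and Talagrand, 1991). Our induction is about as long as the usual proof of the first of these alone. The work of the other two is done by the one-observation inequality (4).

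**Remark 2.** (On the constants) The decomposition (13) in (Bertail et al., 2021) contains twice the supremum bounded in their Lemma 2. Combined as printed, these two results give twice the second and third terms of their bound (12). Theorem 1 shows that the announced constants are nevertheless valid. All our comparisons refer to the main text of that article, which leaves the value of $C(\delta)$ unspecified. We have not consulted its supplement.

## 4. Conclusion

The guarantee for Rw-ERM needs only convexity and an exponential moment bound for one bounded real variable. The stated bound contains no variance term, which is why the Bousquet-Talagrand inequality can be dropped at no cost. Finer tools would remain relevant for bounds involving the second moment of the weights in place of their supremum.

## Technical Proofs

We state the lemma, deduce Proposition 1 and Theorem 1 from it, and then prove it.

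For a set $I$ and a bounded map $u:I\to\mathbb R^q$, let $\|u\|_I=\sup_{t\in I}\|u(t)\|$. Expectations of random maps are taken pointwise in $t$, so Jensen's inequality $\|\mathbb EW\|_I\le\mathbb E\|W\|_I$ holds.

**Lemma 1.** *Let $f:\mathcal Z\times I\to\mathbb R^q$ be bounded and let $a:\mathcal Z\to[0,1]$, both measurable in $z$. Let $b>0$ satisfy $\|a(z)f(z,\cdot)-a(z')f(z',\cdot)\|_I\le b$ for all $z,z'$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|(P_n-P_S)(af)\|_I\le2\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_if(Z_i,\cdot)\Big\|_I+b\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

### Proof of Proposition 1

Apply Lemma 1 with $I=\mathcal A$, $f(z,\alpha)=g_\alpha(z)\mathbf m(z)$, $a=1$ and $b=2K_1\sqrt{d+1}$. By Assumption 4, with probability at least $1-\delta$,
$$U:=\sup_{\alpha\in\mathcal A}\|(P_n-P_S)(g_\alpha\mathbf m)\|\le\frac{C(\delta)}{\sqrt n}\le\frac\varepsilon2.$$
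The triangle inequality gives $|\Psi_n-\Psi_\infty|\le U$. Since $\Psi_\infty(\alpha_*)=0$, on this event
$$\Psi_\infty(\hat\alpha)\le\Psi_n(\hat\alpha)+U\le\Psi_n(\alpha_*)+U\le2U\le\varepsilon.\tag{2}$$
Assumption 5(i) gives $\|\hat\alpha-\alpha_*\|\le R$. Assumption 5(ii) then gives $c\|\hat\alpha-\alpha_*\|\le2U\le2C(\delta)/\sqrt n$. □

### Proof of Theorem 1

Write $G=\|g\|_\infty\ge P_Sw=1$ and $B=\|\ell\|_\infty$. The case $B=0$ is trivial, so assume $B>0$. Since $0\le w\ell_\theta\le GB$, Lemma 1 applies with $I=\Theta$, $f=G\ell$, $a=w/G$ and $b=GB$.

Use this and Proposition 1, each at level $\delta/2$. With probability at least $1-\delta$, we have both
$$V:=\sup_{\theta\in\Theta}|(P_n-P_S)(w\ell_\theta)|\le2G\,\mathbb E[E_n(\Theta)]+GB\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad\|\hat\alpha-\alpha_*\|\le\frac{2C(\delta/2)}{c\sqrt n}.\tag{3}$$

For any $\theta\in\Theta$, let $h=\ell_{\hat\theta}-\ell_\theta$. Then $|h|\le B$ because the loss lies in $[0,B]$, and $P_n(g_{\hat\alpha}h)\le0$ by definition of $\hat\theta$. Using $w=g_{\alpha_*}$ and Assumption 2,
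$$\begin{aligned}\mathcal R_{P_T}(\hat\theta)-\mathcal R_{P_T}(\theta)=P_S(wh)&\le(P_S-P_n)(wh)+P_n\big((w-g_{\hat\alpha})h\big)\\&\le2V+LB\|\hat\alpha-\alpha_*\|.\end{aligned}$$
Taking the supremum over $\theta$ and inserting (3) gives (1). □

### Proof of Lemma 1

Let $X_i=f(Z_i,\cdot)$, $Y_i=a(Z_i)X_i$ and $\mu=\mathbb EY_1$. For $0\le k\le n$, and for $u$ in the linear span of $\mu$ and the maps $f(z,\cdot)$, define
$$\varphi_k(u)=\mathbb E\Big\|u+2\sum_{i=k+1}^n\sigma_iX_i\Big\|_I.$$
Each $\varphi_k$ is deterministic, convex and 1-Lipschitz, and $\varphi_n(u)=\|u\|_I$.

**One observation.** Fix $u$ and $k\ge1$, and let $\xi=\varphi_k(u+Y_k-\mu)$. Then
$$\begin{aligned}\mathbb E\xi&\le\tfrac12\mathbb E\big[\varphi_k(u+2Y_k)+\varphi_k(u-2\mu)\big]\\&\le\tfrac12\mathbb E\big[\varphi_k(u+2Y_k)+\varphi_k(u-2Y_k)\big]\\&\le\tfrac12\mathbb E\big[\varphi_k(u+2X_k)+\varphi_k(u-2X_k)\big]=\varphi_{k-1}(u).\end{aligned}\tag{4}$$
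The first line is midpoint convexity and the second is Jensen's inequality. For the third, the function $s\mapsto\varphi_k(u+2sX_k)+\varphi_k(u-2sX_k)$ is even and convex, so its value at $a(Z_k)\in[0,1]$ is at most its value at $1$.

Since $\varphi_k$ is 1-Lipschitz, $\xi$ takes its values in an interval of length $b$. We recall the usual proof of Hoeffding's lemma. The function $\psi(\lambda)=\ln\mathbb Ee^{\lambda\xi}$ satisfies $\psi(0)=0$ and $\psi'(0)=\mathbb E\xi$. Its second derivative is the variance of $\xi$ under the probability with density $e^{\lambda\xi-\psi(\lambda)}$. This is at most $b^2/4$, because $\xi$ stays within $b/2$ of the midpoint of the interval. Taylor's formula and (4) give, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda\varphi_k(u+Y_k-\mu)}\le e^{\lambda\varphi_{k-1}(u)+\lambda^2b^2/8}.\tag{5}$$

**Induction.** Let $D_k=\sum_{i=1}^k(Y_i-\mu)$, with $D_0=0$. As $Z_k$ is independent of $Z_1,\dots,Z_{k-1}$, we may condition on these variables and apply (5) with $u=D_{k-1}$. Doing so for $k=n,\dots,1$ gives
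$$\mathbb Ee^{\lambda\|D_n\|_I}=\mathbb Ee^{\lambda\varphi_n(D_n)}\le e^{\lambda^2b^2/8}\,\mathbb Ee^{\lambda\varphi_{n-1}(D_{n-1})}\le\dots\le e^{\lambda\varphi_0(0)+n\lambda^2b^2/8}.$$
Take $x=b\sqrt{n\ln(1/\delta)/2}$ and $\lambda=4x/(nb^2)$. By Markov's inequality,
$$\mathbb P\big(\|D_n\|_I>\varphi_0(0)+x\big)\le e^{-2x^2/(nb^2)}=\delta.$$
This is the claim, since $D_n=n(P_n-P_S)(af)$ and $\varphi_0(0)=2\,\mathbb E\|\sum_{i=1}^n\sigma_iX_i\|_I$. □
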